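# Elementary proofs of the limit theorems behind tests for almost stochastic dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baíllo, Cárcamo and Mora-Corral obtained the asymptotic distribution of their 2-dimensional stochastic dominance (2DSD) index from Hadamard directional differentiability and the extended functional delta method. We prove this theorem, under the same hypotheses, in a few lines and without either tool. The normalized error is a continuous function of the underlying process plus an explicit remainder, and the remainder is monotone in the normalizing rate. A variant of the argument gives their two bootstrap theorems, where the failure of the standard bootstrap reduces to the equality case of the triangle inequality. One of these two theorems needs two provisos that are absent from its printed statement, and we show by examples that neither can be dropped.

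*Keywords:* Bootstrap consistency; contact set; $\mathrm L^1$-norm; stochastic orders.

## 1 Introduction and motivation

We begin with the statistical problem, the existing proofs and the steps in them that can be avoided.

#### Almost stochastic dominance and the 2DSD index

Many stochastic orders compare two variables $X_1,X_2$ through an inequality $s_1\ge s_2$ between *target functions*, such as distribution functions or Lorenz curves. Almost stochastic dominance, due to Leshno and Levy (2002), tolerates a violation that accounts for a small fraction of the area between the two curves. That fraction is the *minimum violation ratio* (MVR). Baíllo, Cárcamo and Mora-Corral (2024), henceforth BCM, base their inference for the MVR on the 2DSD index
$$\Big(\int (s_1-s_2),\ \int|s_1-s_2|\Big).$$
For related methods, see Song and Sun (2023).

#### The topic of this paper

The main theorem of BCM, their Theorem 1, gives the limit law of the empirical index. Their Theorem 2 determines when the standard bootstrap estimates this law, and their Theorem 3 validates a modified bootstrap. We keep this numbering.

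As described in the main text of BCM, Theorem 1 has two ingredients: the Hadamard directional differentiability of the $\mathrm L^1$-norm (Cárcamo (2017, Lemma 4)) and the delta method of Shapiro (1991). The first can be shortened by using that the norm is Lipschitz; see Shapiro (1990). The second rests on an almost sure representation or on the extended continuous mapping theorem. The two bootstrap theorems draw in addition on the general theory of Fang and Santos (2019).

For distribution functions, the second coordinate of the index is the $\mathrm L^1$-Wasserstein distance, whose limit theory is treated by Berthet, Dedecker and Merlevède (2020) and del Barrio et al. (2025, Section 2). The first of these works is the closest to ours in method. As we recall its argument, it also expands $|a+b|-|a|$ pointwise, and then uses bounds specific to the empirical process. No such bounds are available in Theorem 1, which assumes only weak convergence.

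#### Contributions

(1) We prove Theorem 1 in full from the identity $|x|=x+2(-x)_+$. The other tools are dominated convergence, the ordinary continuous mapping theorem and Slutsky's lemma. No differentiability, compactness or coupling argument is involved. The device of freezing the parameter of a monotone family is the one familiar from Dini's theorem.

(2) We derive Theorem 3 and the sufficiency part of Theorem 2 from one short lemma, based on the usual truncation from the theory of uniform integrability. This includes almost sure consistency, for which general delta methods require uniform versions of differentiability; see Beutner and Zähle (2016).

(3) We prove the necessity part of Theorem 2 without Fang and Santos (2019, Theorem 3.1), and without Gaussianity. The description of the bootstrap limit through two independent copies of the limit process comes from Dümbgen (1993) and Fang and Santos (2019). After that step we need only the triangle inequality.

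(4) We show that Theorem 2, read literally, requires two provisos. The estimator must be strongly consistent, and the limit must not degenerate to a non-zero constant on the contact set.

#### Organization of this paper

Section 2 fixes the notation. Section 3 states the main theorem and Section 4 the bootstrap results. All proofs are in the Appendix, where the proof of the main theorem (A.1) can be read on its own.

## 2 The 2DSD index and its estimator

Let $D\subset\mathbb R$ be the domain of the target functions and $\mathrm L^1=\mathrm L^1(D)$, with norm $\|\cdot\|$. Integrals are taken with respect to Lebesgue measure, over $D$ unless otherwise indicated. We write $x_+=\max(x,0)$ and $x\wedge y=\min(x,y)$.

Put $\theta=s_1-s_2\in\mathrm L^1$ and $\mathcal I(h)=(\int h,\|h\|)$. The index is $\mathcal I(\theta)$. If $\|\theta\|>0$, the MVR is $\epsilon_0=g(\mathcal I(\theta))$, where $g(x,y)=(1-x/y)/2$.

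Samples of sizes $n=(n_1,n_2)$ give an estimator $\hat\theta_n=\hat s_1-\hat s_2$, a Borel random element of $\mathrm L^1$. Limits are taken as $n_1,n_2\to\infty$, or along a given sequence of such pairs, and $\rightsquigarrow$ denotes weak convergence. The two-sample structure is never used, so the results apply to any estimator of any $\theta\in\mathrm L^1$.

The *contact set* is $C=\{\theta=0\}$. With $\sigma=\operatorname{sgn}\theta$, which vanishes on $C$, define the Lipschitz maps
$$\delta(h)=\int_C|h|+\int\sigma h,\qquad J(h)=\Big(\int h,\ \delta(h)\Big),\qquad h\in \mathrm L^1.$$

## 3 Asymptotic distribution of the 2DSD index

The main theorem has a single hypothesis.

**Assumption 1 (Weak convergence).** There are numbers $r_n\to\infty$ and a process $\mathbb S$ such that $Z_n:=r_n(\hat\theta_n-\theta)\rightsquigarrow\mathbb S$ in $\mathrm L^1$.

**Theorem 1.** *Under Assumption 1,*
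$$T_n:=r_n\big(\mathcal I(\hat\theta_n)-\mathcal I(\theta)\big)\rightsquigarrow J(\mathbb S)=\Big(\int\mathbb S,\ \int_{\{s_1=s_2\}}|\mathbb S|+\int_{\{s_1\ne s_2\}}\mathbb S\,\operatorname{sgn}(s_1-s_2)\Big).$$

This is exactly Theorem 1 of BCM. The domain may have infinite measure, the rate and the contact set are arbitrary, and $\mathbb S$ need not be Gaussian or have any moments.

## 4 Bootstrap consistency

Let $\hat\theta_n^*$ be the bootstrap version of $\hat\theta_n$, and set
$$Z_n^*=r_n(\hat\theta_n^*-\hat\theta_n),\qquad T_n^*=r_n\big(\mathcal I(\hat\theta_n^*)-\mathcal I(\hat\theta_n)\big).$$
Probability and expectation given the data are denoted by $\mathrm P^*$ and $\mathrm E^*$.

A bootstrap statistic is *a.s. consistent* for a law if, for almost all data, it converges weakly to that law under $\mathrm P^*$. It is *consistent in probability* if every subsequence has a further subsequence along which it is a.s. consistent. This is equivalent to the usual definition, in which the bounded Lipschitz distance between the two laws tends to zero in probability.

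**Assumption 2 (Bootstrap process).** $Z_n^*$ is a.s. consistent for the law of $\mathbb S$ in $\mathrm L^1$.

When pointwise values of $h\in\mathrm L^1$ are needed, we extend $h$ by zero and take $h(t)=\limsup_k k\int_t^{t+1/k}h$, replacing infinite values by $0$. By Lebesgue's differentiation theorem this is a representative of $h$. It is jointly measurable in $(h,t)$, which justifies the uses of Fubini's theorem below.

### 4.1 The standard bootstrap

In agreement with Corollary 2(b) of BCM, we understand the support of $\mathbb S$ to be
$$D_{\mathbb S}=\{t\in D:\mathrm P(\mathbb S(t)\neq0)>0\}.$$

**Assumption 3 (Two signs).** For a.e. $t\in C\cap D_{\mathbb S}$, both $\mathrm P(\mathbb S(t)>0)$ and $\mathrm P(\mathbb S(t)<0)$ are positive.

**Assumption 4 (Strong consistency).** $\|\hat\theta_n-\theta\|\to0$ a.s.

Assumption 3 replaces Gaussianity. It holds for every symmetric process, hence for every centered Gaussian process, and this includes all the limits in Proposition 3 of BCM. A non-centered Gaussian process can violate it only if $\mathbb S(t)$ is a non-zero constant for a non-null set of $t\in C$. Assumption 4 follows from the hypothesis under which BCM prove the strong consistency of the index (their Proposition 2).

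**Theorem 2.** *Under Assumptions 1–3, statements (a) and (b) are equivalent:*

*(a) $C\cap D_{\mathbb S}$ is a Lebesgue null set.*

*(b) $T_n^*$ is consistent in probability for the law of $J(\mathbb S)$.*

*If Assumption 4 also holds, they are equivalent to:*

*(c) $T_n^*$ is a.s. consistent for the law of $J(\mathbb S)$.*

*If (a) holds and $\|\theta\|>0$, then the bootstrapped MVR is consistent in probability, and a.s. consistent under Assumption 4.*

BCM state the equivalence of (a) and (c) for Gaussian $\mathbb S$ under Assumptions 1 and 2 alone. Since (c) implies (b), Assumption 4 is not needed to pass from (c) to (a). The next two examples show that the remaining provisos cannot be removed. In both, $D=[0,1]$, the target function $s_F$ of a distribution $F$ is constant on $D$, and the estimators are the plug-in ones.

**Example 1 (Without Assumption 4, (a) does not imply (c)).** Let $q(x)=(\log\log(x+15))^{1/4}$ for $x\ge1$. If $F$ has finite support, mean $\mu$ and smallest atom of mass $1/m$, put $s_F=\mu\sqrt m/q(m)$. Otherwise put $s_F=0$. Let $X_1$ be standard normal and $X_2\equiv-q(1)$. Then $s_2=\hat s_2=\hat s_2^*=-1$ and $\theta=1$, so $C$ is empty and (a) holds.

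Write $k=n_1$, take $r_n=q(k)$, and let $\bar X$ be the mean of the first sample. Then $Z_n=\sqrt k\,\bar X$, so Assumption 1 holds with $\mathbb S=N$, a standard normal variable.

A given observation is resampled exactly once with probability tending to $e^{-1}$, and two given observations both are with probability tending to $e^{-2}$. By Chebyshev's inequality, some observation is resampled exactly once with probability tending to one. On that event $Z_n^*=\sqrt k(\bar X^*-\bar X)$. The bootstrap of the mean is a.s. consistent for i.i.d. data with finite variance (Bickel and Freedman (1981, Theorem 2.1)), so Assumption 2 holds.

By the law of the iterated logarithm, almost surely $\hat\theta_n=1+Z_n/q(k)<-1$ for infinitely many $k$. Along those $k$ we have $\mathrm P^*(\hat\theta_n^*<0)\to1$, and therefore $T_n^*\rightsquigarrow(N,-N)$. Since $J(\mathbb S)=(N,N)$, (c) fails.

**Example 2 (Without Assumption 3, (c) does not imply (a)).** Let $s_F$ be the sum of the squared masses of the atoms of $F$. Take continuous $X_1,X_2$, with $n=(k,2k)$ and $r_n=2k$. Then $\theta=0$ and $Z_n=1$. Thus $\mathbb S\equiv1$ is a degenerate Gaussian process and $C\cap D_{\mathbb S}=[0,1]$.

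We have $\hat s_j^*=(n_j+2B_j)/n_j^2$, where $B_j$ counts the pairs of coinciding draws. As a sum of pairwise independent indicators, $B_j$ has variance at most its mean, $(n_j-1)/2$. Hence $n_j\hat s_j^*\to2$ and $r_n\hat\theta_n^*\to2$ in $\mathrm P^*$-probability. It follows that $Z_n^*\to1$ and $T_n^*\to(1,1)=J(\mathbb S)$. Assumptions 1, 2 and 4 and statement (c) hold, but (a) does not.

### 4.2 The modified bootstrap

Following Linton, Song and Whang (2010) and Fang and Santos (2019), BCM enlarge the empirical contact set and estimate $\delta$ by
$$\hat\delta_n(h)=\int_{\{|\hat\theta_n|\le a_n\}}|h|+\int_{\{|\hat\theta_n|>a_n\}}h\,\operatorname{sgn}\hat\theta_n .$$

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $a_n>0$ satisfy $a_n\to0$ and $a_nr_n\to\infty$. Then $\hat\delta_n(Z_n^*)$ is consistent in probability for the law of $\delta(\mathbb S)$, which is the limit law of $r_n(\|\hat\theta_n\|-\|\theta\|)$. It is a.s. consistent if $\|\hat\theta_n-\theta\|/a_n\to0$ a.s.*

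The first assertion is Theorem 3 of BCM, without their monotonicity conditions on the sequences.

## Appendix: Proofs

### A.1 Proof of Theorem 1

For real $a\ne0$ and $b$, the identity $|x|=x+2(-x)_+$ at $x=|a|+b\operatorname{sgn}a$ reads
$$|a+b|-|a|=b\operatorname{sgn}a+2\,(-b\operatorname{sgn}a-|a|)_+ .$$
For $a=0$ the left side is $|b|$. Taking $a=r_n\theta(t)$ and $b=Z_n(t)$, and integrating, we get
$$T_n=J(Z_n)+\big(0,\rho_{r_n}(Z_n)\big),\qquad\text{where}\quad \rho_r(h)=2\int_{D\setminus C}(-\sigma h-r|\theta|)_+ .$$

Each $\rho_r$ is non-negative and 2-Lipschitz on $\mathrm L^1$. For each $h$ we have $\rho_r(h)\downarrow0$ as $r\uparrow\infty$, by dominated convergence with dominating function $|h|$. Fix $K>0$. Since $r_n\ge K$ eventually and $1\wedge\rho_K$ is bounded and continuous,
$$\limsup_n\mathrm E\big[1\wedge\rho_{r_n}(Z_n)\big]\le\lim_n\mathrm E\big[1\wedge\rho_K(Z_n)\big]=\mathrm E\big[1\wedge\rho_K(\mathbb S)\big].$$
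The right side tends to $0$ as $K\to\infty$, so $\rho_{r_n}(Z_n)\to0$ in probability. As $J$ is continuous, $J(Z_n)\rightsquigarrow J(\mathbb S)$, and Slutsky's lemma completes the proof. ∎

### A.2 A lemma for the bootstrap

**Lemma 1.** *Let $W_n\rightsquigarrow W$ in $\mathrm L^1$ and let $w:D\to(0,\infty)$ be measurable. Let $M_n\subset D$ be jointly measurable random sets, possibly dependent on $W_n$. If $\int_{M_n}w\to0$ in probability, then $\int_{M_n}|W_n|\to0$ in probability.*

*Proof.* For $K>0$, the map $\tau_K(h)=\int(|h|-Kw)_+$ is 1-Lipschitz, and $\tau_K(h)\downarrow0$ as $K\uparrow\infty$. Since $\int_{M_n}|W_n|\le K\int_{M_n}w+\tau_K(W_n)$,
$$\limsup_n\mathrm E\Big[1\wedge\int_{M_n}|W_n|\Big]\le\mathrm E\big[1\wedge\tau_K(W)\big].$$
Now let $K\to\infty$. ∎

### A.3 Proof of Theorem 2

Since $\|\hat\theta_n-\theta\|=\|Z_n\|/r_n\to0$ in probability, every subsequence has a further subsequence along which Assumption 4 holds. It is therefore enough to work under Assumption 4 and prove (a) ⇔ (c), together with the almost sure claim for the MVR.

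**An expansion.** Let $U_n^*=r_n(\|\hat\theta_n^*\|-\|\hat\theta_n\|)$, so that $T_n^*=(\int Z_n^*,U_n^*)$. Consider the defect in the triangle inequality on the contact set,
$$\Gamma(f,h)=\int_C\big(|f|+|h|-|f+h|\big).$$
This map is continuous and $0\le\Gamma(f,h)\le2\int_C|h|$.

Let $M_n=\{\sigma\hat\theta_n<0\}\cup\{\sigma\hat\theta_n^*<0\}$, a subset of $D\setminus C$. The function $r_n(|\hat\theta_n^*|-|\hat\theta_n|)$ equals $|Z_n+Z_n^*|-|Z_n|$ on $C$ and equals $\sigma Z_n^*$ outside $C\cup M_n$. Its absolute value is at most $|Z_n^*|$ everywhere. Hence
$$U_n^*=\delta(Z_n^*)-\Gamma(Z_n,Z_n^*)+R_n,\qquad |R_n|\le2\int_{M_n}|Z_n^*|. \tag{1}$$

At a point where $\sigma u<0$ we have $|\theta|\le|u-\theta|$. With the positive weight $w=|\theta|+1_C$, this gives
$$\int_{M_n}w\le\|\hat\theta_n-\theta\|+\|\hat\theta_n^*-\theta\|\le2\|\hat\theta_n-\theta\|+\|Z_n^*\|/r_n .$$
Fix data for which the limits in Assumptions 2 and 4 hold. The right side then tends to $0$ in $\mathrm P^*$-probability, and Lemma 1, applied under $\mathrm P^*$, shows that $R_n$ does too. By bounded convergence, $R_n\to0$ also in unconditional probability.

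**(a) implies (c).** By (a) and Fubini's theorem, $\int_C|\mathbb S|=0$ a.s. For the same data, therefore, $\Gamma(Z_n,Z_n^*)\le2\int_C|Z_n^*|\to0$ in $\mathrm P^*$-probability. By (1), $T_n^*-J(Z_n^*)\to0$ in $\mathrm P^*$-probability, and so $T_n^*\rightsquigarrow J(\mathbb S)$ under $\mathrm P^*$.

**(c) implies (a).** Let $\mathbb S'$ be an independent copy of $\mathbb S$. For bounded continuous $\varphi,\psi$ on $\mathrm L^1$, Assumptions 1 and 2 and bounded convergence give
$$\mathrm E\big[\varphi(Z_n)\psi(Z_n^*)\big]=\mathrm E\big[\varphi(Z_n)\,\mathrm E^*\psi(Z_n^*)\big]\to\mathrm E\varphi(\mathbb S)\,\mathrm E\psi(\mathbb S').$$
Such products determine weak convergence on a product of two separable metric spaces (van der Vaart and Wellner (1996, Section 1.4)). Thus $(Z_n,Z_n^*)\rightsquigarrow(\mathbb S,\mathbb S')$, and (1) yields the unconditional limit
$$U_n^*\rightsquigarrow\delta(\mathbb S')-\Gamma(\mathbb S,\mathbb S').$$
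On the other hand, averaging (c) over the data gives $U_n^*\rightsquigarrow\delta(\mathbb S')$. The two limits have the same law, so
$$\mathrm E\arctan\big(\delta(\mathbb S')-\Gamma(\mathbb S,\mathbb S')\big)=\mathrm E\arctan\delta(\mathbb S').$$
As $\Gamma\ge0$ and $\arctan$ is strictly increasing, $\Gamma(\mathbb S,\mathbb S')=0$ a.s.

The equality $|x+y|=|x|+|y|$ excludes opposite signs. By Fubini's theorem and independence,
$$\mathrm P(\mathbb S(t)>0)\,\mathrm P(\mathbb S(t)<0)=\mathrm P\big(\mathbb S(t)>0>\mathbb S'(t)\big)=0\quad\text{for a.e. }t\in C.$$
Together with Assumption 3, this gives (a).

**The MVR.** For $y,y'>0$,
$$g(x',y')-g(x,y)=\frac{(x/y)(y'-y)-(x'-x)}{2y'} .$$
Let $\|\theta\|>0$, $\hat\epsilon_n=g(\mathcal I(\hat\theta_n))$ and $\hat\epsilon_n^*=g(\mathcal I(\hat\theta_n^*))$, with any fixed value assigned to $g(0,0)$. This identity, Theorem 1 and Slutsky's lemma give
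$$r_n(\hat\epsilon_n-\epsilon_0)\rightsquigarrow\frac{(1-2\epsilon_0)\,\delta(\mathbb S)-\int\mathbb S}{2\|\theta\|}.$$
For almost all data, $\mathcal I(\hat\theta_n)\to\mathcal I(\theta)$, and $\|\hat\theta_n^*\|\to\|\theta\|$ in $\mathrm P^*$-probability. The same identity and (c) then show that $r_n(\hat\epsilon_n^*-\hat\epsilon_n)$ has the same limit under $\mathrm P^*$. ∎

### A.4 Proof of Theorem 3

We have $\|\hat\theta_n-\theta\|/a_n=\|Z_n\|/(a_nr_n)\to0$ in probability. Passing to subsequences, it suffices to prove the almost sure assertion. Fix data for which $\|\hat\theta_n-\theta\|/a_n\to0$ and $Z_n^*\rightsquigarrow\mathbb S$ under $\mathrm P^*$, and let
$$M_n=\{|\hat\theta_n-\theta|>a_n\}\cup\{0<|\theta|\le2a_n\}.$$
Outside $M_n$, either $\theta=0$ and $|\hat\theta_n|\le a_n$, or $\theta\ne0$ and $\sigma\hat\theta_n>a_n$. In both cases the integrands of $\hat\delta_n$ and $\delta$ agree, so
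$$|\hat\delta_n(Z_n^*)-\delta(Z_n^*)|\le2\int_{M_n}|Z_n^*|.$$
With $w(t)=e^{-|t|}$, Markov's inequality and dominated convergence give
$$\int_{M_n}w\le\frac{\|\hat\theta_n-\theta\|}{a_n}+\int_{\{0<|\theta|\le2a_n\}}w\to0 .$$
By Lemma 1, $\hat\delta_n(Z_n^*)-\delta(Z_n^*)\to0$ in $\mathrm P^*$-probability. Since $\delta(Z_n^*)\rightsquigarrow\delta(\mathbb S)$ under $\mathrm P^*$, the result follows. ∎
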